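\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}^2}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

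\title{A Short Proof of Sublinear Regret for Propagator Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the episodic liquidation problem of Neuman and Zhang, in which a
trader learns a temporary price impact coefficient and a possibly singular
propagator from observed prices. We give a short and self-contained proof of
their high-probability regret bound, including the estimation theorem and the
performance gap theorem on which it rests. The estimator, the algorithm and the
rates are unchanged. The estimation rate comes from an interpolation inequality
for the propagator, which takes one integration by parts and covers regular and
singular kernels together. The performance gap comes from subtracting two
first-order conditions in the Hilbert space of strategies. The argument uses no
spectral theory, no approximate source conditions and no estimates for operator
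Riccati equations.
\end{abstract}

\begin{description}
\item[Mathematics Subject Classification (2010):] 62L05, 62G08, 65J20, 91G80, 93E35
\item[JEL Classification:] C02, C61, G11
\item[Keywords:] optimal liquidation, propagator models, Tikhonov
regularisation, variational source conditions, regret analysis
\end{description}

\tableofcontents

\section{Introduction}

A trader who sells a large position pushes the price down, and the price
recovers only gradually. Propagator models \cite{BGPW,Gat} describe this effect
by making the execution price a linear function of the present and past selling
speed $u$:
\begin{equation}\label{eq:price}
S_t=P_t-\lambda u_t-\int_0^t G(t-s)u_s\,ds .
\end{equation}
Here $P$ is the price that would prevail without the trader, $\lambda>0$
measures temporary impact, and $G$ is the \emph{propagator}. For known
$(\lambda,G)$, Abi Jaber and Neuman \cite{AN} found the optimal liquidation
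strategy in closed form.

Neuman and Zhang \cite{NZ} studied a trader who does not know $(\lambda,G)$ and
faces the liquidation problem repeatedly. Their algorithm estimates $G$ by
regularised least squares in occasional exploration episodes, and otherwise
trades as if the estimate were correct. Their main result is that, with high
probability and up to logarithmic factors, its regret after $N$ episodes is at
most of order $N^{3/4}$ for a regular kernel, and of order
$N^{(3-2\alpha)/(4-4\alpha)}$ for a kernel with a singularity of order
$t^{-\alpha}$, $0<\alpha<1/2$. This rests on two further theorems: a convergence
rate for the estimator, and a quadratic bound on the loss caused by trading with
a wrong model. An offline version of the problem was later studied in
\cite{NSZ}. We know of no proof of the three theorems other than the original.

The goal of this paper is to prove all three by a much shorter route. The
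statements are due to \cite{NZ}, and no result of that paper is used in our
proofs. We describe the two replacements that shorten the argument, and where
the ideas behind them come from.

\medskip\noindent
\textbf{Estimation of the kernel:}
The analysis in \cite{NZ} identifies the range of the adjoint of the observation
operator and approximates the kernel from that range, separately for each type
of kernel. It then combines spectral inequalities with results of Groetsch
\cite{Gro} and Hofmann \cite{Hof}. We prove instead that
\begin{equation}\label{eq:intro}
\Big|\int_0^T G(t)f(t)\,dt\Big|\le
C\,\|f\|_{L^2}^{\frac12+\alpha}\,
\Big\|\int_0^{\cdot}f(s)\,ds\Big\|_{L^2}^{\frac12-\alpha},
\qquad f\in L^2([0,T]),
\end{equation}
where $\alpha=0$ for a regular kernel. One application of \eqref{eq:intro}
controls the discretisation error, and a second controls the error of the
estimator. Inequalities of this form are the \emph{homogeneous variational
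inequalities} of Andreev, Elbau, de Hoop, Qiu and Scherzer \cite{AEHQS}, a
variant of the variational source conditions of \cite{HKPS}. The way we pass
from \eqref{eq:intro} to a rate follows \cite[Lemma 7]{AEHQS}; see also
\cite{HR} on discretisation in that framework. What we add is the observation
that \eqref{eq:intro} can be checked directly for the kernels of \cite{NZ}, and
that it handles their projection step as well.

\medskip\noindent
\textbf{Stability of the optimal strategy:}
In \cite{NZ} the performance gap is obtained from the closed formula of
\cite{AN}. Uniform bounds and Lipschitz estimates are derived for the solution
of an operator Riccati equation, for the solution of an $L^2$-valued backward
equation, and for the coefficients of a Volterra equation, and Gronwall's lemma
is applied at the end. Donnelly, Galimberti, Healy and Zhang \cite{DGHZ}
recently used the same formula to prove local Lipschitz continuity in a stronger
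norm, which the regret bound does not need. We use only that the objective is a
linear functional minus a coercive quadratic form, and that the linear part does
not depend on $(\lambda,G)$. This view of the objective appears in
\cite{ANV,ABDNT}, and \cite[Proposition 2.13]{ABDNT} gives convergence of the
optimisers under convergence of the kernels, also for nonlinear impact. The
quantitative step we take is the classical perturbation argument for coercive
forms, familiar from Strang's first lemma \cite[Section 4.1]{Cia}.

\paragraph{Organisation of the paper:}
Section \ref{sec:main} sets up the model and states the results. The performance
gap is proved in Section \ref{sec:gap}, the estimation rate in Section
\ref{sec:est}, and the regret bound in Section \ref{sec:regret}. Appendix
\ref{app} contains no part of these proofs. It confirms that the maximiser with
which we work is the strategy that \cite{NZ} specifies by a formula.

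\section{Problem formulation and main results}\label{sec:main}

Fix $T>0$. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product
and norm of $L^2=L^2([0,T],\R)$, and we set
\[
(g*f)(t)=\int_0^t g(t-s)f(s)\,ds,\qquad (\bI f)(t)=\int_0^t f(s)\,ds .
\]
Young's inequality $\|g*f\|\le\|g\|_{L^1}\|f\|\le\sqrt T\,\|g\|\,\|f\|$ will be
used throughout. In particular $\|\bI f\|\le T\|f\|$.

\subsection{The episodic liquidation problem}

\paragraph{Known price impact.}
On a filtered probability space $(\Omega,\cF,(\cF_t)_{t\le T},\mathbb P)$ with
the usual conditions, let $P=A+M$. The signal $A$ is predictable and of finite
variation, with $A_0$ integrable. The noise $M$ is a martingale independent of
$A$, with $\E[M_0]=0$, and
\begin{equation}\label{eq:P}
\E[\langle M\rangle_T]+\E\Big[\Big(\int_0^T|dA_s|\Big)^2\Big]<\infty .
\end{equation}
For a measurable process $u$ put $\|u\|_{\cH}=(\E\|u\|^2)^{1/2}$. The admissible
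strategies form the Hilbert space $\cA$ of progressively measurable $u$ with
$\|u\|_{\cH}<\infty$. Fix an initial position $q>0$ and penalties
$\phi,\varrho\ge0$. The inventory is $Q^u=q-\bI u$, and the performance of
$u\in\cA$ in the model $\theta=(\lambda,G)\in\R\times L^2$ is
\begin{equation}\label{eq:J}
J^\theta(u)=\E\Big[\ip{P-\lambda u-G*u}{u}+Q^u_TP_T
-\phi\|Q^u\|^2-\varrho(Q^u_T)^2\Big].
\end{equation}
The true model $\theta^\star=(\lambda^\star,G^\star)$ has $\lambda^\star>0$ and
\begin{equation}\label{eq:pd}
\int_0^T\!\!\int_0^T G^\star(|t-s|)f(s)f(t)\,ds\,dt\ge0,\qquad f\in L^2 .
\end{equation}
The maximiser of $J^\theta$ over $\cA$ is denoted by $u^\theta$ and called the
\emph{greedy strategy} for $\theta$. Its existence and uniqueness, for the
models we need, are part of Theorem \ref{thm:gap}. It depends on $P$ only
through the forecasts $\E[A_s\mid\cF_t]$ (see Appendix \ref{app}). As in
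\cite{NZ}, the trader can compute these from the observed signal.

\paragraph{Unknown price impact.}
Episode $m$ is driven by an independent copy $(A^m,M^m)$ of $(A,M)$. The trader
chooses a strategy $u^m$ using the earlier episodes and the current signal, and
observes $A^m$ and
\begin{equation}\label{eq:S}
S^m=A^m+M^m-\lambda^\star u^m-G^\star*u^m .
\end{equation}
The regret after $N$ episodes is
\[
R(N)=\sum_{m=1}^N\big(J^{\theta^\star}(u^{\theta^\star})-J^{\theta^\star}(u^m)\big),
\]
where the expectation in $J^{\theta^\star}(u^m)$ is conditional on the episodes
before the $m$-th.

\subsection{The least-squares estimator and its rate}

In an exploration episode the trader uses a fixed deterministic strategy $u^e$.

\begin{assumption}\label{ass:u}
$u^e\in H^1([0,T])$ and $u^e(0)\ne0$.
\end{assumption}

Write $\bU f=u^e*f$. Let $\tau_N>0$, let $\pi_N$ be a finite partition of
$[0,T]$ with mesh $|\pi_N|$, and let $V_N$ be the space of functions that are
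constant on each of its cells. From $N$ exploration episodes, labelled here
$1,\dots,N$, the estimator $\theta^N=(\lambda^N,G^N)$ of \cite{NZ} is computed as
\begin{align}
\lambda^N&=-\frac1{Nu^e(0)}\sum_{m=1}^N(S^m_0-A^m_0),\label{eq:lam}\\
G^N&=\argmin_{G\in V_N}\Big(\frac1N\sum_{m=1}^N
\|S^m-A^m+\lambda^Nu^e+\bU G\|^2+\tau_N\|G\|^2\Big).\label{eq:G}
\end{align}

\begin{assumption}\label{ass:G}
$G^\star$ is locally absolutely continuous on $(0,T]$, and one of the following
holds.
\begin{enumerate}
\item[(1)] Regular case: $G^\star\in H^1([0,T])$. We then set $\alpha=0$.
\item[(2)] Singular case: for some $\alpha\in(0,1/2)$, $t_0\in(0,T)$ and
$C_G>0$, we have $G^\star\in H^1([t_0,T])$ and
$|\dot G^\star(t)|\le C_Gt^{-\alpha-1}$ for a.e.\ $t\in(0,t_0)$.
\end{enumerate}
\end{assumption}

Local absolute continuity is implicit in \cite{NZ}, where $G^\star$ is recovered
by integrating its derivative. In the regular case \cite{NZ} also asks that
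$G^\star(T)\ne0$, which we do not need.

\begin{assumption}\label{ass:M}
There is $C_M>0$ such that $\bar M^N=\frac1N\sum_{m=1}^NM^m$ satisfies
\[
\mathbb P\Big(|\bar M^N_0|^2+\|\bar M^N\|^2\ge C_M^2\log^2(2/\eta)\,N^{-1}\Big)
\le\eta,\qquad N\ge1,\ \eta\in(0,1).
\]
\end{assumption}

For a confidence parameter $\eta\in(0,1)$ we abbreviate
\[
\delta_N=\frac{\log(\eta^{-1})+\log N}{\sqrt N}.
\]
The first result contains both parts of \cite[Theorem 2.10]{NZ}.

\begin{theorem}\label{thm:est}
Let Assumptions \ref{ass:u}--\ref{ass:M} hold and let $c_1\ge1$. There is a
constant $C$, independent of $\eta$ and $N$, with the following property. If
$\eta\in(0,1)$ and
\begin{equation}\label{eq:tuning}
c_1^{-1}\delta_N^{\frac4{3-2\alpha}}\le\tau_N\le c_1\delta_N^{\frac4{3-2\alpha}},
\qquad|\pi_N|\le c_1\tau_N^{1/2},\qquad N\ge2,
\end{equation}
then, with probability at least $1-\eta$, simultaneously for all $N\ge2$,
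\[
|\lambda^N-\lambda^\star|\le C\delta_N,\qquad
\|G^N-G^\star\|\le C\delta_N^{\frac{1-2\alpha}{3-2\alpha}} .
\]
\end{theorem}

The proof is in Section \ref{sec:est}.

\subsection{The phased algorithm and its regret}

\paragraph{Admissible models.}
An estimated kernel need not satisfy \eqref{eq:pd}, so a small violation is
allowed.

\begin{assumption}\label{ass:L}
For a known $L>0$, we have $L^{-1}<\lambda^\star<L$ and $\|G^\star\|<L$.
\end{assumption}

\begin{definition}\label{def:Xi}
For $\eps\in(0,L^{-1}/2)$, the set $\Xi_\eps$ consists of the pairs
$(\lambda,G)$ with $L^{-1}\le\lambda\le L$, $\|G\|\le L$ and
\begin{equation}\label{eq:almostpd}
2\ip{G*f}{f}=\int_0^T\!\!\int_0^TG(|t-s|)f(s)f(t)\,ds\,dt\ge-\eps\|f\|^2,
\qquad f\in L^2 .
\end{equation}
\end{definition}

For $\theta=(\lambda,G)$ and $\theta'=(\lambda',G')$ put
$d(\theta,\theta')=|\lambda-\lambda'|+\sqrt T\,\|G-G'\|$. Define also
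\begin{equation}\label{eq:b}
b_t=P_t-P_T+2\varrho q+2\phi q(T-t),
\end{equation}
and note that $\|b\|_{\cH}<\infty$ by \eqref{eq:P}.

\begin{theorem}\label{thm:gap}
Let $\eps\in(0,L^{-1}/2)$. For each $\theta\in\Xi_\eps$, the functional
$J^\theta$ has a unique maximiser $u^\theta\in\cA$. For all
$\theta,\theta'\in\Xi_\eps$,
\[
0\le J^{\theta'}(u^{\theta'})-J^{\theta'}(u^\theta)
\le2L^3\|b\|_{\cH}^2\,d(\theta,\theta')^2
\]
and $\|u^\theta-u^{\theta'}\|_{\cH}\le2L^2\|b\|_{\cH}\,d(\theta,\theta')$.
\end{theorem}

The proof is in Section \ref{sec:gap}. Under Assumption \ref{ass:L} we may take
$\theta'=\theta^\star$. This gives \cite[Theorem 2.16]{NZ}, with an explicit
constant that does not depend on $\eps$.

\paragraph{The algorithm and its regret.}
From now on $\theta^n$ is the estimator built from the first $n$ exploration
episodes. Given an integer $\mathfrak m\ge2$ and $\kappa\in(0,1)$, the algorithm
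of \cite{NZ}, which builds on the phased scheme of \cite{STZ}, runs as follows.
\begin{enumerate}
\item Play $u^e$ in the first $\mathfrak m$ episodes.
\item For $k=1,2,\dots$, run cycle $k$: play the greedy strategy for
$\theta^{\mathfrak m+k-1}$ in $\lfloor k^\kappa\rfloor$ episodes, and then play
$u^e$ in one episode.
\end{enumerate}
If an estimate falls outside $\Xi_\eps$, any admissible strategy may replace the
greedy one. This does not happen on the event considered below. The next two
statements are \cite[Theorem 2.19 and Corollary 2.21]{NZ}.

\begin{theorem}\label{thm:regret}
Let Assumption \ref{ass:L} hold and let $\eps\in(0,L^{-1}/2)$. Suppose there are
$\tilde C>0$ and $\kappa\in(0,1)$ such that, for each $\eta\in(0,1)$, the
estimator is tuned so that with probability at least $1-\eta$,
\begin{equation}\label{eq:hyp}
|\lambda^n-\lambda^\star|\le\tilde C\delta_n,\qquad
\|G^n-G^\star\|\le\tilde C\delta_n^\kappa,\qquad\text{for all }n\ge2 .
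\end{equation}
Then there is $c_0>0$ such that, for all $c_2\ge c_0$ and $\eta\in(0,1)$, the
algorithm with $\mathfrak m=\lceil c_2(1+\log^2(\eta^{-1}))\rceil$ satisfies,
with probability at least $1-\eta$,
\[
R(N)\le C\Big(N^{\frac1{1+\kappa}}\big(\log(\eta^{-1})+\log N\big)^{2\kappa}
+\log^2(\eta^{-1})\Big)\qquad\text{for all }N\ge2 .
\]
The constant $C$ does not depend on $\eta$ or $N$.
\end{theorem}

The proof is in Section \ref{sec:regret}. By Theorem \ref{thm:est}, condition
\eqref{eq:hyp} holds with $\kappa=\frac{1-2\alpha}{3-2\alpha}$, which gives the
final result.

\begin{corollary}\label{cor}
Let Assumptions \ref{ass:u}--\ref{ass:M} and \ref{ass:L} hold, and let
$\eps\in(0,L^{-1}/2)$. Tune the estimator by \eqref{eq:tuning}, take
$\kappa=\frac{1-2\alpha}{3-2\alpha}$, and choose $\mathfrak m$ as in Theorem
\ref{thm:regret}. Then, with probability at least $1-\eta$,
\[
R(N)\le C\Big(N^{\frac{3-2\alpha}{4-4\alpha}}
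\big(\log(\eta^{-1})+\log N\big)^{\frac{2(1-2\alpha)}{3-2\alpha}}
+\log^2(\eta^{-1})\Big)\qquad\text{for all }N\ge2,
\]
with $C$ independent of $\eta$ and $N$. For a regular kernel the two exponents
are $3/4$ and $2/3$.
\end{corollary}

\section{The performance gap}\label{sec:gap}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Inserting $Q^u=q-\bI u$ in \eqref{eq:J} and expanding the squares gives
\[
J^\theta(u)=J^\theta(0)+\E\ip bu-\cE^\theta(u,u),
\]
where $b$ is given by \eqref{eq:b} and $\cE^\theta$ is the bounded symmetric
bilinear form
\[
\cE^\theta(u,v)=\E\Big[\lambda\ip uv+\tfrac12\ip{G*u}{v}+\tfrac12\ip{u}{G*v}
+\phi\ip{\bI u}{\bI v}+\varrho(\bI u)_T(\bI v)_T\Big]
\]
on $\cA$. For $\theta\in\Xi_\eps$ we have $\lambda-\eps/2\ge1/(2L)$. Hence
\eqref{eq:almostpd} and Young's inequality give, respectively,
\begin{equation}\label{eq:coercive}
\cE^\theta(u,u)\ge\frac1{2L}\|u\|_{\cH}^2,\qquad
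|(\cE^{\theta'}-\cE^\theta)(u,v)|\le d(\theta,\theta')\|u\|_{\cH}\|v\|_{\cH}.
\end{equation}
So $\cE^\theta$ is an equivalent inner product on $\cA$. By the Riesz
representation theorem there is a unique $u^\theta\in\cA$ with
\begin{equation}\label{eq:foc}
2\cE^\theta(u^\theta,v)=\E\ip bv\qquad\text{for all }v\in\cA .
\end{equation}
Taking $v=u^\theta$ shows that $\|u^\theta\|_{\cH}\le L\|b\|_{\cH}$. Completing
the square gives
\[
J^\theta(u^\theta)-J^\theta(u)=\cE^\theta(u-u^\theta,u-u^\theta),\qquad u\in\cA,
\]
so $u^\theta$ is the unique maximiser.

Now let $w=u^\theta-u^{\theta'}$ and
$\Delta=J^{\theta'}(u^{\theta'})-J^{\theta'}(u^\theta)=\cE^{\theta'}(w,w)$. The
right-hand side of \eqref{eq:foc} does not depend on the model, so
$\cE^{\theta'}(u^{\theta'},w)=\cE^\theta(u^\theta,w)$. With \eqref{eq:coercive}
this yields
\[
\frac1{2L}\|w\|_{\cH}^2\le\Delta=(\cE^{\theta'}-\cE^\theta)(u^\theta,w)
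\le L\|b\|_{\cH}\,d(\theta,\theta')\,\|w\|_{\cH}.
\]
The outer terms give $\|w\|_{\cH}\le2L^2\|b\|_{\cH}\,d(\theta,\theta')$.
Substituting this on the right gives the bound on $\Delta$.
\end{proof}

\section{Analysis of the least-squares estimator}\label{sec:est}

Assumptions \ref{ass:u} and \ref{ass:G} are in force in this section, and we put
\[
\nu=\tfrac12-\alpha\in(0,\tfrac12].
\]
Until the proof of Theorem \ref{thm:est}, the letter $C$ denotes constants that
depend only on $T$, $u^e$, $\alpha$ and $G^\star$. We first compare $\bU$ with
plain integration, using the standard exponential weight for Volterra equations.

\begin{lemma}\label{lem:U}
$C^{-1}\|\bI f\|\le\|\bU f\|\le C\|\bI f\|$ for all $f\in L^2$.
\end{lemma}

\begin{proof}
Let $F=\bI f$. Integration by parts gives $\bU f=u^e(0)F+\dot u^e*F$, and the
upper bound follows from Young's inequality. Let $\omega(t)=e^{-\gamma t}$, with
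$\gamma>0$ so large that $\|\omega\dot u^e\|_{L^1}\le|u^e(0)|/2$. Since
$\omega\cdot(\dot u^e*F)=(\omega\dot u^e)*(\omega F)$, Young's inequality also
gives
\[
\|\bU f\|\ge\|\omega\,\bU f\|\ge\tfrac12|u^e(0)|\,\|\omega F\|
\ge\tfrac12|u^e(0)|e^{-\gamma T}\|F\|.\qedhere
\]
\end{proof}

The regularity of the kernel enters only through the next lemma.

\begin{lemma}\label{lem:key}
$|\ip{G^\star}{f}|\le C\|f\|^{1-\nu}\|\bU f\|^\nu$ for all $f\in L^2$.
\end{lemma}

\begin{proof}
In both cases of Assumption \ref{ass:G},
\begin{equation}\label{eq:Gbounds}
|G^\star(t)|\le Ct^{-\alpha},\qquad
\|\dot G^\star\|_{L^2([t,T])}\le Ct^{-\alpha-\frac12},\qquad0<t\le T .
\end{equation}
Indeed, the left-hand sides are bounded in the regular case, and also in the
singular case for $t\ge t_0$. For $t<t_0$, integrate the bound on
$|\dot G^\star|$, and its square, over $[t,t_0]$.

By homogeneity we may assume $\|f\|=1$. Let $F=\bI f$ and $h=\|F\|\in(0,T]$. Then
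$F(t)^2=2\int_0^tFf\le2h$ for every $t$. Split the integral at $h$ and integrate
by parts on $[h,T]$:
\[
\ip{G^\star}{f}=\int_0^hG^\star f\,dt+\big[G^\star F\big]_h^T
-\int_h^T\dot G^\star F\,dt .
\]
By \eqref{eq:Gbounds} and the Cauchy--Schwarz inequality, the three terms are
bounded in absolute value by $Ch^{\frac12-\alpha}$, $Ch^{-\alpha}\sqrt h$ and
$Ch^{-\alpha-\frac12}h$. Each of these is $Ch^\nu$, and $h\le C\|\bU f\|$ by
Lemma \ref{lem:U}.
\end{proof}

We can now bound the error for an arbitrary perturbation $\xi$ of the data.

\begin{proposition}\label{prop:det}
Let $\tau>0$, $\xi\in L^2$ and $y=\bU G^\star+\xi$. Let $\hat G$ minimise
$\|\bU G-y\|^2+\tau\|G\|^2$ over the space $V$ of functions that are constant on
each cell of a partition $\pi$. Then
\[
\|\hat G-G^\star\|\le C\Big(\frac{\|\xi\|+|\pi|^{1+\nu}}{\sqrt\tau}+\tau^{\nu/2}\Big).
\]
\end{proposition}

\begin{proof}
Let $g$ be the orthogonal projection of $G^\star$ on $V$, and let
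$r=G^\star-g$. As $r$ has mean zero on each cell, $\bI r$ vanishes at the grid
points. Young's inequality on each cell gives $\|\bI r\|\le|\pi|\,\|r\|$, so
$\|\bU r\|\le C|\pi|\,\|r\|$ by Lemma \ref{lem:U}. Lemma \ref{lem:key} then gives
$\|r\|^2=\ip{G^\star}{r}\le C|\pi|^\nu\|r\|$. Hence
\begin{equation}\label{eq:r}
\|\bU r\|\le C|\pi|^{1+\nu}.
\end{equation}

Let $e=\hat G-G^\star$. Comparing the minimiser $\hat G$ with $g$, and using
$\|g\|\le\|G^\star\|$, we get
$\|\bU e-\xi\|^2+\tau\|G^\star+e\|^2\le\|\bU r+\xi\|^2+\tau\|G^\star\|^2$, that is,
\begin{equation}\label{eq:compare}
\|\bU e-\xi\|^2+\tau\|e\|^2\le\|\bU r+\xi\|^2-2\tau\ip{G^\star}{e}.
\end{equation}
Put $Z=(\|\bU e\|^2+\tau\|e\|^2)^{1/2}$. Since $\|\bU e\|\le Z$ and
$\|e\|\le Z/\sqrt\tau$, Lemma \ref{lem:key} gives
$\tau|\ip{G^\star}{e}|\le C\tau^{(1+\nu)/2}Z$. From \eqref{eq:r},
\eqref{eq:compare} and $\|\bU e\|^2\le2\|\bU e-\xi\|^2+2\|\xi\|^2$ we obtain
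\[
Z^2\le C\big(\|\xi\|+|\pi|^{1+\nu}\big)^2+C\tau^{(1+\nu)/2}Z .
\]
Therefore $Z\le C(\|\xi\|+|\pi|^{1+\nu}+\tau^{(1+\nu)/2})$. Dividing by
$\sqrt\tau$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
Here $C$ may also depend on $C_M$ and $c_1$. Apply Assumption \ref{ass:M} with
$\eta/N^2$ in place of $\eta$. We have $\sum_{N\ge2}N^{-2}<1$, and
$\log(2N^2/\eta)\le3\log(N/\eta)$ for $N\ge2$. So, with probability at least
$1-\eta$,
\[
\max\big(|\bar M^N_0|,\|\bar M^N\|\big)\le3C_M\delta_N\qquad\text{for all }N\ge2 .
\]
We work on this event. By \eqref{eq:S} and \eqref{eq:lam},
$\lambda^N-\lambda^\star=-\bar M^N_0/u^e(0)$, which gives the first bound.

Up to a term that does not depend on $G$, the average in \eqref{eq:G} equals
$\|\bU G-y\|^2$, where
\[
y=-\frac1N\sum_{m=1}^N(S^m-A^m)-\lambda^Nu^e=\bU G^\star+\xi,\qquad
\xi=-\bar M^N-(\lambda^N-\lambda^\star)u^e .
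\]
Thus $\|\xi\|\le C\delta_N$. By \eqref{eq:tuning}, $|\pi_N|\le c_1\sqrt{\tau_N}$
and $\sqrt{\tau_N}$ is within a constant factor of $\delta_N^{1/(1+\nu)}$.
Proposition \ref{prop:det} now gives
\[
\|G^N-G^\star\|\le C\Big(\frac{\delta_N}{\sqrt{\tau_N}}+\tau_N^{\nu/2}\Big)
\le C\delta_N^{\frac\nu{1+\nu}},
\]
and $\frac{\nu}{1+\nu}=\frac{1-2\alpha}{3-2\alpha}$.
\end{proof}

\begin{remark}
The analysis in \cite{NZ} is organised around the distance function
$\mathcal D(R)=\inf_{\|v\|\le R}\|G^\star-\bU^*v\|$. Its decay exponent is shown
to be sharp in \cite[Proposition 6.5]{NZ}, by a singular value expansion and a
contour integral. We do not need $\mathcal D$, but its decay is easily recovered.
The dual formula for the distance to a convex set and Lemma \ref{lem:key} give
\[
\mathcal D(R)=\sup_{\|f\|\le1}\big(\ip{G^\star}{f}-R\|\bU f\|\big)
\le\sup_{x\ge0}(Cx^\nu-Rx)\le CR^{-\frac\nu{1-\nu}} .
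\]
For $G^\star(t)=t^{-\alpha}$ and $h\le T/2$, test with
$f=(2h)^{-1/2}(\mathbf 1_{(0,h)}-\mathbf 1_{(h,2h)})$ if $\alpha>0$, and with
$f=h^{-1/2}\mathbf 1_{(T-h,T)}$ if $\alpha=0$. Then $\|f\|=1$,
$\|\bI f\|=h/\sqrt3$ and $\ip{G^\star}{f}=ch^\nu$, with $c>0$ depending only on
$\alpha$. Hence $\mathcal D(R)\ge ch^\nu-CRh$. The choice
$h=(c/(2CR))^{1/(1-\nu)}$ shows that $\mathcal D(R)$ has exact order
$R^{-(1-2\alpha)/(1+2\alpha)}$ as $R\to\infty$.
\end{remark}

\section{Proof of Theorem \ref{thm:regret}}\label{sec:regret}

We show that all cycles obey the same bound on their regret, and then count the
cycles. Constants in this section do not depend on $\eta$, $N$ or $k$.

\begin{proof}[Proof of Theorem \ref{thm:regret}]
The exploration episodes have deterministic indices, so they supply independent
copies of $(A,M)$ to the estimator. We work on the event \eqref{eq:hyp}.

By Young's inequality,
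$2|\ip{(G-G^\star)*f}{f}|\le2d(\theta,\theta^\star)\|f\|^2$. Together with
\eqref{eq:pd} and the strict inequalities of Assumption \ref{ass:L}, this shows
that $\Xi_\eps$ contains a $d$-ball around $\theta^\star$. For
$n\ge\mathfrak m\ge c_0(1+\log^2(\eta^{-1}))$ we have
\[
\delta_n\le\frac1{\sqrt{c_0}}+\sup_{x\ge c_0}\frac{\log x}{\sqrt x},
\]
and the right-hand side tends to $0$ as $c_0\to\infty$. By \eqref{eq:hyp} we can
therefore fix $c_0\ge2$, independently of $\eta$, such that for all
$n\ge\mathfrak m$,
\begin{equation}\label{eq:good}
\delta_n\le1,\qquad d(\theta^n,\theta^\star)\le(1+\sqrt T)\,\tilde C\delta_n^\kappa,
\qquad\theta^n\in\Xi_\eps .
\end{equation}

Fix $N\ge2$ and put $\ell=\log(N/\eta)\ge\log2$. Suppose that cycle $k$ begins
within the first $N$ episodes. It uses $\theta^n$ with $n=\mathfrak m+k-1$, and
$k\le n\le N$, so $\delta_n^2\le\ell^2/k$. The estimate $\theta^n$ is determined
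by earlier episodes, which are independent of the current one. Theorem
\ref{thm:gap} and \eqref{eq:good} thus bound the regret of each greedy episode
in the cycle by $C\ell^{2\kappa}k^{-\kappa}$, and there are at most $k^\kappa$
such episodes. An exploration episode has the constant regret
$J^{\theta^\star}(u^{\theta^\star})-J^{\theta^\star}(u^e)$. Hence the cycle
contributes at most $C\ell^{2\kappa}$ to $R(N)$.

Let $k_N$ be the number of cycles begun within the first $N$ episodes. Cycle $k$
has more than $k^\kappa$ episodes, so if $k_N\ge1$ then
\[
N\ge\sum_{k=1}^{k_N-1}k^\kappa\ge\frac{(k_N-1)^{1+\kappa}}{1+\kappa}.
\]
It follows that $k_N\le3N^{1/(1+\kappa)}$. Adding the initial phase, we conclude
that
\[
R(N)\le C\big(\mathfrak m+k_N\ell^{2\kappa}\big)
\le C\big(\log^2(\eta^{-1})+N^{\frac1{1+\kappa}}\ell^{2\kappa}\big).\qedhere
\]
\end{proof}

\appendix

\section{The explicit form of the greedy strategy}\label{app}

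In \cite{NZ} the greedy strategy for $\theta\in\Xi_\eps$ is specified by the
Volterra equation of \cite{AN}. That equation was derived for non-negative
definite kernels, so we check that it describes the maximiser of $J^\theta$ for
every $\theta\in\Xi_\eps$. The computation is the conditioning method for
stochastic Fredholm equations of \cite{ANV}.

Fix $\theta=(\lambda,G)\in\Xi_\eps$. Write $\E_t=\E[\,\cdot\mid\cF_t]$, let
$\ip{\cdot}{\cdot}_t$ be the inner product of $L^2([t,T])$, and set
\[
\Psi(t,s)=G(|t-s|)+2\varrho+2\phi(T-t\vee s),\qquad\Psi_s=\Psi(\cdot,s).
\]
Then $\sup_s\|\Psi_s\|<\infty$, and by Fubini's theorem
\[
2\cE^\theta(u,v)=\E\Big[2\lambda\ip uv+\int_0^T\!\!\int_0^T\Psi(t,s)u_sv_t\,ds\,dt\Big].
\]
Define $\bD_t$ on $L^2([t,T])$ by
$\bD_tf=2\lambda f+\int_t^T\Psi_sf(s)\,ds$. This operator is self-adjoint, and
$\|\bD_t^{-1}\|_{\rm op}\le L$ by \eqref{eq:coercive}. For $s<t$ let
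\begin{equation}\label{eq:aB}
a_t=\frac{\E_tb_t-\ip{\bD_t^{-1}\Psi_t}{\E_tb}_t}{2\lambda},\qquad
B(t,s)=\frac{\ip{\bD_t^{-1}\Psi_t}{\Psi_s}_t-\Psi(t,s)}{2\lambda}.
\end{equation}
Note that $\E_tb_s=\E_t[A_s-A_T]+2\varrho q+2\phi q(T-s)$ for $s\ge t$, because
$M$ is a martingale.

\begin{lemma}
$u^\theta$ is the unique solution in $\cA$ of $u_t=a_t+\int_0^tB(t,s)u_s\,ds$.
\end{lemma}

\begin{proof}
Let $u=u^\theta$ and $X=b-2\lambda u-\int_0^T\Psi_su_s\,ds$. By \eqref{eq:foc},
$X$ is orthogonal to $\cA$. Hence $\E_tX_t=0$ for a.e.\ $t$, which reads
\[
2\lambda u_t=\E_tb_t-\int_0^t\Psi(t,s)u_s\,ds-\ip{\Psi_t}{\E_tu}_t .
\]
Testing $X$ against $Yf\mathbf 1_{[t,T]}$, with $Y$ bounded and
$\cF_t$-measurable and $f\in L^2$, gives
\[
\bD_t\,\E_tu=\E_tb-\int_0^t\Psi_su_s\,ds\qquad\text{in }L^2([t,T]).
\]
Solving the second identity for $\E_tu$ and substituting in the first gives the
Volterra equation. Since $\sup_t\int_0^tB(t,s)^2ds<\infty$, the difference $z$ of
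two solutions satisfies $\E z_t^2\le C\int_0^t\E z_s^2\,ds$ and so vanishes.
\end{proof}

It remains to match \eqref{eq:aB} with the notation of \cite[Section 4]{NZ}. For
$s\le t$ let $K_s=(2\varrho+G(\cdot-s),-1)$ on $[t,T]$. (We follow
\cite[(3.6) and (4.9)]{AN}; the two arguments of $K$ are transposed in
\cite{NZ}.) The coefficients given there are
\begin{align*}
2\lambda a_t&=\E_t[A_t-A_T]+2\varrho q
+\ip{\boldsymbol\Gamma_t^{-1}K_t}{(-2\varrho q-\E_t[A_\cdot-A_T],\,q)}_t,\\
2\lambda B(t,s)&=\ip{\boldsymbol\Gamma_t^{-1}K_t}{K_s}_t-2\varrho-G(t-s).
\end{align*}
Multiplying out the block operator $\boldsymbol\Gamma_t^{-1}$ of
\cite[(4.4)]{AN} shows that, for pairs $f=(f_1,f_2)$ and $g=(g_1,g_2)$ of
functions on $[t,T]$,
\[
\ip{\boldsymbol\Gamma_t^{-1}f}{g}_t
=\ip{\bD_t^{-1}\Lambda f}{\Lambda g}_t-2\phi\ip{f_2}{g_2}_t,
\qquad\Lambda f=f_1-2\phi\int_\cdot^Tf_2(s)\,ds .
\]
On $[t,T]$ we have $\Lambda K_s=\Psi_s$ and
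$\Lambda(-2\varrho q-\E_t[A_\cdot-A_T],q)=-\E_tb$. The term
$-2\phi\ip{f_2}{g_2}_t$ adds $2\phi q(T-t)$ to $2\lambda a_t$ and $-2\phi(T-t)$
to $2\lambda B(t,s)$. The result is exactly \eqref{eq:aB}.

\end{document}
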